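# Approximating the polyhedron of at most K edge-disjoint 3-paths

Claude

*Autonomous unpublished manuscript*

**Abstract** Given an undirected graph with two terminals, we consider the selection of at most $K$ edge-disjoint paths between the terminals, of at most three edges each, with maximum total profit. Botton, Fortz and Gouveia described the polyhedron of exactly two such paths. We ask how strong their inequalities remain when $K$ is arbitrary. For every $K\ge2$, the basic formulation has integrality gap exactly $3/2$. With their first class of inequalities, the gap lies between $5/4$ and $37/28$, and is exactly $5/4$ on half-integral points. With blossom inequalities, it is at most $9/7$. The proofs yield a $7/9$-approximation algorithm. It also applies to maximum directed cycle covers without 2-cycles under non-negative weights, for which the best ratio known to us was $3/4$.

**Keywords** Hop constraints, Disjoint paths, Integrality gap, Cycle covers, Approximation algorithms

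## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with an origin $o$ and a destination $d$, and let $K$ be a positive integer. A *3-path* is an $o$–$d$ path with at most three edges. Each 3-path has a profit, for instance the negative of the total cost of its edges. We look for at most $K$ edge-disjoint 3-paths of maximum total profit.

Short disjoint paths model protection against failures under a delay limit. For non-negative edge costs, finding $K$ edge-disjoint 3-paths of minimum cost is well understood. Complete linear descriptions were given by Huygens et al. [8] for $K=2$ and by Bendali et al. [2] for all $K$.

Botton, Fortz and Gouveia [5] considered costs of arbitrary sign. They showed that two classes of inequalities complete the hop-indexed formulation when $K=2$. Their first class is valid for every $K$. We measure how close it brings the formulation to the convex hull, uniformly in $K$.

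With arbitrary path profits, the problem is closely related to Max-3-DCC. There, the nodes of a complete digraph with non-negative weights must be covered by disjoint cycles of length at least three, with maximum total weight. Max-3-DCC is APX-hard [3]. Lewenstein and Sviridenko [10] used the assignment relaxation with 2-cycle constraints for the maximum asymmetric traveling salesman problem. Kaplan et al. [9] rounded this relaxation to two cycle covers with no common 2-cycle and obtained the ratio $2/3$. Paluch [12] gives the ratio $7/10$ for tours. For Max-3-DCC, Bläser, Ram and Sviridenko [4] reached $3/4$, and we know of no later improvement for general weights.

We use two ideas from this literature: rounding to a half-integral point [9], and using undirected cycle covers in a directed problem [4]. The main new ingredient is a homomorphism from a conflict graph to the Petersen graph, which covers a half-integral point by five solutions of at most $K$ paths each. We determine the gap of the basic formulation exactly. For the strengthened formulations, our bounds coincide on half-integral points, but not in general.

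Section 2 presents the formulation and Section 3 determines its gap. Section 4 adds valid inequalities and gives lower bounds. Section 5 proves the upper bounds and derives the algorithms.

## 2 Formulation

Following [5], we represent each 3-path by one arc on the node set $N=V\setminus\{o\}$. The path $o-i-j-d$ becomes the arc $(i,j)$. We write $o-i-d$ as the loop $(i,i)$, and $o-d$ as the loop $(d,d)$. Let $A$ be the resulting set of arcs. Our upper bounds hold for every $A\subseteq N\times N$.

*Row* $i$ is the set of arcs with tail $i$, and *column* $j$ is the set of arcs with head $j$. For $i\ne j$, the arcs $(i,j)$ and $(j,i)$ are *opposite*. A set of arcs is *compatible* if no two of them share a row, share a column, or are opposite. Compatible subsets of $A$ correspond exactly to families of edge-disjoint 3-paths.

Let $P_K$ be the convex hull of the incidence vectors of compatible subsets of $A$ with at most $K$ arcs. The relaxation $Q^0_K$ consists of the vectors $x\in\mathbb R_+^{N\times N}$ that vanish outside $A$ and satisfy

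$$\sum_{i,j}x_{ij}\le K, \tag{1}$$

$$\sum_j x_{ij}\le1,\qquad \sum_j x_{ji}\le 1,\qquad i\in N, \tag{2}$$

$$x_{ij}+x_{ji}\le1,\qquad i\neq j. \tag{3}$$

Arcs of negative profit can be discarded, so we take a profit vector $w\ge0$, equal to zero outside $A$. We write

$$\mathrm{OPT}=\max\{wx:x\in P_K\},\qquad m_{ij}=\min\{w_{ij},w_{ji}\}.$$

Our constructions may use arcs outside $A$, which are then deleted at no loss. Sums over $\{i,j\}$ run over unordered pairs of distinct nodes.

The *gap* of a relaxation is the supremum of $wx/\mathrm{OPT}$ over all graphs, profits and points $x$ of the relaxation. As $P_K$ is down-closed, $wx\le\gamma\,\mathrm{OPT}$ holds for all $w\ge0$ if and only if $x/\gamma\in P_K$.

Model (HOP3) of [5] has equality in (1). For $w\ge0$, our upper bounds carry over to that model when $G$ is complete and $K\le |V|-2$, because any compatible set with fewer than $K$ arcs can then be enlarged. Indeed, either $(d,d)$ can be added, or there are an unused row and two unused columns. Of the two arcs they define, at most one is opposite to an arc of the set. Section 4 shows that the equality version has no finite gap in arbitrary graphs.

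We rely on two classical results. First, the incidence matrix of the union of two laminar families is totally unimodular [13, Chapter 41].

Second, consider the complete undirected graph on $N$ with a loop at each node. A *2-matching* is a set of edges with all degrees at most two, where a loop counts twice. By a theorem of Edmonds [6] (see [13, Chapter 33]), the convex hull of 2-matchings is described by $0\le z\le1$, the degree constraints, and the blossom inequalities

$$z(E[U])+z(T)\le |U|+\frac{|T|-1}{2},\qquad U\subseteq N,\ T\subseteq\delta(U),\ |T|\text{ odd}. \tag{4}$$

Here $E[U]$ is the set of edges and loops inside $U$, and $\delta(U)$ is the set of edges with exactly one end in $U$. These inequalities can be separated in polynomial time [11].

## 3 Properties of the basic formulation

We start with two ways of building a solution. The first ignores opposite arcs and repairs the result.

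**Lemma 1** *For every $x\in Q_K^0$,*

$$\mathrm{OPT}\ge wx-\sum_{\{i,j\}}m_{ij}\min\{x_{ij},x_{ji}\}.$$

*Proof* In each opposite pair, select an arc with the smaller value of $x$ and reduce its profit by $m_{ij}$. Call the new profits $w'$. The right-hand side above equals $w'x$.

System (1)–(2) is totally unimodular. Hence some set $M$ of at most $K$ arcs, in distinct rows and columns, has $w'(M)\ge w'x$. From each opposite pair contained in $M$, delete an arc of profit $m_{ij}$. This loss was already subtracted in $w'$, so the remaining compatible set has profit at least $w'(M)$. □

The second ignores directions and chooses them afterwards.

**Lemma 2** *Let $z$ be a convex combination of 2-matchings, with coordinates summing to at most $K$. Then*

$$\mathrm{OPT}\ge\sum_i w_{ii}z_{ii}+\frac12\sum_{\{i,j\}}(w_{ij}+w_{ji})z_{ij}.$$

*Proof* Write $z$ as a convex combination of 2-matchings that minimizes the average of the squared cardinalities. Suppose that two of its members satisfy $|M|\ge|M'|+2$.

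At each node, pair as many edge ends of $M\setminus M'$ as possible with edge ends of $M'\setminus M$. This splits the symmetric difference into alternating trails. One of them has exactly one more edge in $M$ than in $M'$. Exchange its edges between $M$ and $M'$. At each node, the two new degrees lie between the two old ones. We obtain 2-matchings with the same sum and closer cardinalities, contradicting minimality.

The cardinalities therefore differ by at most one, so all are at most $K$. Each of these 2-matchings has an orientation into directed paths, cycles and loops. This orientation and its reverse are both compatible, and averaging their profits gives the bound. □

**Proposition 1** *For every $K\ge2$, the gap of $Q^0_K$ is $3/2$.*

*Proof* Let $x$ be an optimal extreme point. The edges $\{i,j\}$ with $x_{ij},x_{ji}>0$ form a forest. Otherwise we could add $\varepsilon$ along one orientation of a cycle and subtract it along the other, for small $\varepsilon$ of either sign.

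Put $z_{ij}=2\min\{x_{ij},x_{ji}\}$ and $z_{ii}=0$. This vector satisfies $0\le z\le 1$ and the degree constraints, and its sum is at most $K$. Its support is bipartite, so it is a convex combination of 2-matchings by total unimodularity. Lemma 2 gives

$$\mathrm{OPT}\ge2\sum_{\{i,j\}}m_{ij}\min\{x_{ij},x_{ji}\}.$$

Adding twice the inequality of Lemma 1 yields $3\,\mathrm{OPT}\ge2wx$.

For the lower bound, take the edges $oi,oj,ij$ with profit 1 and $id,jd$ with profit 0. Then $\mathrm{OPT}=2$. The point $x_{ij}=x_{ji}=x_{ii}=x_{jj}=1/2$, from [5, Fig. 2], has profit 3. □

## 4 Valid inequalities for any K

Inequalities (15) of [5] read, in our notation,

$$x_{ij}+x_{ji}+x_{ii}\le1,\qquad i\ne j. \tag{5}$$

We call $\{(i,j),(j,i),(i,i)\}$ a *triangle at $i$*, since its arcs are pairwise incompatible. Let $Q_K^1$ be obtained by adding (5) to $Q_K^0$.

Forgetting the directions in a compatible set gives a 2-matching. Hence the inequalities

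$$\sum_{i,j\in U}x_{ij}+\sum_{\{i,j\}\in T}(x_{ij}+x_{ji})\le|U|+\frac{|T|-1}{2} \tag{6}$$

are valid, for $U$ and $T$ as in (4). The case $|U|=|T|=1$ is (5). Let $Q_K^2$ be obtained by adding (6), so that $P_K\subseteq Q_K^2\subseteq Q_K^1\subseteq Q_K^0$.

**Proposition 2** *The inequality*

$$\rho\,\mathrm{OPT}\ge wx+\sum_{\{i,j\}}m_{ij}(x_{ij}+x_{ji})$$

*holds with $\rho=2$ for $x\in Q_K^2$, and with $\rho=9/4$ for $x\in Q_K^1$.*

*Proof* Put $z_{ij}=x_{ij}+x_{ji}$ and $z_{ii}=x_{ii}/2$. Then $z$ satisfies the bounds and degree constraints, and its sum is at most $K$. Twice the right-hand side in Lemma 2 equals

$$wx+\sum_{\{i,j\}}(w_{ij}x_{ji}+w_{ji}x_{ij})\ \ge\ wx+\sum_{\{i,j\}}m_{ij}(x_{ij}+x_{ji}).$$

If $x\in Q^2_K$, then $z$ satisfies (4) and we are done. For $x\in Q_K^1$, it suffices to show that $\frac89z$ satisfies (4).

Let $r$ be the right-hand side of (4). The degree constraints on $U$ and the bounds on $T$ show that the left-hand side at $z$ is at most $r+\frac12$. This settles $r\ge4$. For $r\le3$, the vector $z$ itself satisfies (4):

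- If $|T|=1$ and $|U|\le2$, the inequality follows by adding $|U|$ inequalities (5).
- If $|U|=1$ and $|T|\ge3$, it follows from the degree constraint.
- If $(|U|,|T|)$ is $(2,3)$ or $(3,1)$, then $r=3$. Choose a node of $U$ that meets the most edges of $T$. The edges at this node contribute at most 2. The other terms are among $z_{jk},z_{jj},z_{kk}$ for a single edge $\{j,k\}$. Their sum is at most 1, by averaging two inequalities (5). □

**Proposition 3** *For every $K\ge2$, there are a graph, edge profits and a half-integral point $x\in Q^2_K$ with $wx=\frac54\mathrm{OPT}>0$.*

*Proof* Join $o$ to $i,j,u$, and join $d$ to $i,j,v$. Edges have profit 0 unless stated otherwise.

For $K=2$, add the edges $ij,iv,uj$, and give profit 1 to $oi,ij,uj$. The arc $(i,j)$ has profit 2 and is incompatible with every other arc. All other arcs have profit at most 1, so $\mathrm{OPT}=2$. Put $x=1/2$ on $(i,j),(j,i),(i,v),(u,j)$.

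For $K\ge3$, add instead the edges $ij,ui,uv,iv$, each with profit 1. The arcs of positive profit are $(i,j),(j,i),(u,i),(u,v),(i,v)$. Their conflicts form a 5-cycle, an odd closed alternating trail in the sense of Balas [1]. Thus $\mathrm{OPT}=2$. Put $x=1/2$ on these five arcs.

In both cases $wx=5/2$ and (1)–(3) hold. Forgetting directions turns $x$ into the average of two 2-matchings, namely $\{ij,iv\}$ and either $\{ij,uj\}$ or $\{ij,ui,uv\}$. Hence (6) holds. □

The second graph also explains the inequality sign in (1). Add nodes $u',v'$ and edges $ou',u'j,u'v',jv',v'd$. Take $K=4$ and give profit 1 to $ij$ only. The value $1/2$ on all eight non-loop arcs defines a point of $Q_4^2$ with profit 1 and equality in (1).

However, four compatible arcs must use all four columns. If they included $(i,j)$, columns $i$ and $v$ would both need row $u$. The case of $(j,i)$ is symmetric. So every solution with exactly four paths has profit 0.

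## 5 The gap of the strengthened formulations

We now develop a third way of building a solution. Subsection 5.1 rounds $2x$ to an integer vector whose support has no triangle. Subsection 5.2 covers the arcs of value one by five compatible sets. Subsection 5.3 combines the three constructions, and Subsection 5.4 gives the algorithms.

### 5.1 Reduction to half-integral points

**Lemma 3** *Let $x\in Q^1_K$ and $c\in\mathbb R^{N\times N}$. There is an integer vector $Y\ge0$ with $cY\ge2cx$ such that:*

1. *its row and column sums are at most 2, and its total is at most $2K$;*
2. *$\lfloor2x_{ij}\rfloor\le Y_{ij}\le\lceil2x_{ij}\rceil$ for $i\ne j$;*
3. *its support contains no triangle.*

*For rational data, $Y$ can be found in polynomial time.*

*Proof* We maintain a polytope $\Pi$, a point $X\in\Pi$ and a set of *protected* nodes. Initially, $\Pi$ is defined by non-negativity and conditions 1 and 2, $X=2x$, and no node is protected. At every unprotected node $i$ we keep

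$$X_{ij}+X_{ji}+X_{ii}\le2\qquad\text{for all }j\ne i. \tag{7}$$

Suppose that (7) is tight for some $j$. Then the row and column constraints give

$$\sum_{k\ne i,j}X_{ki}\le X_{ij},\qquad\sum_{k\ne i,j}X_{ik}\le X_{ji}. \tag{8}$$

To protect $i$, replace its loop variable by the sum of two non-negative variables $\ell_1,\ell_2$, and add to $\Pi$ the constraints

$$\ell_1+X_{ij}\le1,\qquad \ell_1+\sum_{k\ne i,j}X_{ki}\le1, \tag{9}$$

$$\ell_2+X_{ji}\le1,\qquad \ell_2+\sum_{k\ne i,j}X_{ik}\le1. \tag{10}$$

If $X_{ij},X_{ji}\le1$, set $\ell_1=1-X_{ij}$ and $\ell_2=1-X_{ji}$. These values sum to $X_{ii}$ and are feasible by (8). If $X_{ij}>1$, omit $\ell_1$ and (9), and set $\ell_2=X_{ii}<1-X_{ji}$, which is again feasible. The case $X_{ji}>1$ is symmetric.

In an integer point of $\Pi$, a positive loop at a protected node $i$ forces $\ell_1=1$ or $\ell_2=1$. Either choice excludes one of $(i,k),(k,i)$ for every $k\ne i$. So there is no triangle at $i$.

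The polytope $\Pi$ is always integral. The set of all variables, the rows, and the subsets of rows in (9)–(10) form one laminar family. The columns and their subsets form another.

Now repeat the following step. Compute an integer point $Y$ maximizing $c$ over $\Pi$. If $Y$ satisfies (7) at all unprotected nodes, it has no triangle, and we return it. Otherwise, move $X$ towards $Y$ as far as these inequalities allow, and protect a node at which one of them is tight.

The value $cX$ never decreases, and there are at most $|N|$ moves. If $X$ has common denominator $D$, a move leads to $(vDX+sY)/(vD+s)$, where $s/D\le2$ is the slack of the limiting inequality and $v\in\{1,2\}$ is its violation by $Y$. The denominator thus grows by a factor of at most four per move, so the procedure is polynomial. □

### 5.2 Covering by five compatible sets

A *label* is a two-element subset of $\{1,\dots,5\}$. Two labels are adjacent if they are disjoint. This defines the Petersen graph, and we write $\Gamma(s)$ for the set of neighbors of a label $s$. We use the following elementary properties.

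- **(P1)** The graph has ten vertices, is cubic and has girth five. Two distinct labels have exactly one common neighbor if they are non-adjacent, and none otherwise.
- **(P2)** Equal or non-adjacent labels are joined by a walk with two edges. Distinct labels are joined by a walk with three edges. Any two labels, equal or not, are joined by a walk with $k$ edges for every $k\ge4$.

**Lemma 4** *Let $F\subseteq N\times N$ contain no triangle and have at most two arcs in each row and column. There are compatible sets $M_1,\dots,M_5\subseteq F$, each of size at most $\lceil|F|/2\rceil$, such that every arc of $F$ lies in exactly two of them. They can be found in polynomial time.*

*Proof* We assign a label to each arc and let $M_k$ consist of the arcs whose label contains $k$.

*Step 1: the conflict graph.* Call an arc of $F$ *plain* if it has no opposite arc in $F$. In particular, loops are plain. The other arcs define an undirected graph of maximum degree two, whose paths and cycles we call *chains*. The two orientations of a chain are its *sides*. Each side is a compatible set, and all its arcs will receive the same label.

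If a side is a path from $p$ to $q$, its *outer row* is row $p$ and its *outer column* is column $q$. Every other row or column met by a chain contains one arc from each of its sides.

Build a multigraph $H$ whose vertices are the sides and the plain arcs. Join the two sides of each chain. For each row containing two arcs that are not in the same chain, join the corresponding vertices by a *row edge*. Define *column edges* in the same way. Each vertex has at most one row edge and at most one column edge, and sides of different chains are non-adjacent. Moreover,

$$\text{no plain arc is adjacent to both sides of a chain.} \tag{11}$$

Indeed, such an arc would be a loop at an end of the chain, and would complete a triangle.

Any homomorphism $\varphi$ from $H$ to the Petersen graph makes the sets $M_k$ compatible.

*Step 2: the cardinalities.* Call a row *single* if it contains exactly one arc of $F$. We pair the single rows as follows. First, pair the two outer rows of a chain whenever both are single. Next, pair the remaining single rows of sides among themselves, and those of plain arcs among themselves. If one of each kind is left, pair these two.

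For each pair not taken from a single chain, add a row edge between the corresponding vertices of $H$. There is one exception. The last pair may belong to a side $S$ and a plain arc $g$ that has a column edge to the other side $S'$ of the same chain. In this *exceptional case* we omit the new edge. Thus (11) still holds, and each vertex still has at most one edge of each type.

Outside the exceptional case, the rows and paired rows split $F$ into pairs of arcs, with at most one arc left over. A homomorphism gives disjoint labels to the two arcs of each pair. Hence $|M_k|\le\lceil|F|/2\rceil$. The exceptional case is completed in Step 4.

*Step 3: the homomorphism.* The sides induce disjoint paths in $H$, with two or four vertices. We call them *blocks*. In a block with four vertices, the middle edge is a row edge.

The plain arcs induce paths and cycles, along which row and column edges alternate. The cycles are even and are components of $H$, so they can be labeled. A path with at most one edge to a side can be labeled once the blocks are. Any other path is a *link* between two sides $u,v$, possibly equal. By (P2), a link can be labeled provided that

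- $\varphi(u)$ and $\varphi(v)$ are not adjacent, if the link consists of one plain arc;
- $\varphi(u)\ne\varphi(v)$, if it consists of two plain arcs.

Longer links impose no condition.

A link is *internal* if $u$ and $v$ lie in the same block. Its condition holds whenever $\varphi$ is injective on that block. To see this, note that a link with two arcs has end edges of the same type, so $u\ne v$. For a link with one arc, $u$ and $v$ are not the two sides of a chain, by (11). They are not the two middle vertices of a block either, since the link uses a row edge. So they are not adjacent in the block, and by girth five their labels are not adjacent.

We label the blocks one at a time. A link from a side $u$ to an earlier block forbids, at $u$, a subset of some $\Gamma(s)$. We forbid all of $\Gamma(s)$, and call this a *restriction* with *center* $s$. A side has at most two restrictions, and a middle vertex of a block has at most one. By (P1), a label other than $s$ has at most one neighbor in $\Gamma(s)$. Therefore

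$$\text{a label that is not a center at }u\text{ has a neighbor allowed at }u. \tag{12}$$

There are three cases.

(a) *The block is $v_1v_2$.* Choose for $v_1$ an allowed label that is not a center at $v_2$. At most $6+2$ labels are excluded. Then label $v_2$ by (12). The two labels are distinct.

(b) *The block is $v_1v_2v_3v_4$ and has no internal link.* There is a set $L_2$ of five labels that are allowed at $v_2$ and are not centers at $v_1$. Define $L_3$ in the same way for $v_3$ and $v_4$.

The set $L_2$ has at least six neighbors. Otherwise regularity would give $\Gamma(\Gamma(L_2))=L_2$, contradicting (P2) for walks with four edges. So some label of $L_2$ is adjacent to a label of $L_3$. Give these labels to $v_2,v_3$, and label $v_1,v_4$ by (12).

(c) *The block is $v_1v_2v_3v_4$ and has an internal link.* At most six edges join the block to plain arcs, and the internal link uses two. So there are at most four restrictions. We need an injective labeling.

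There are 30 ordered pairs $(t_2,t_3)$ of adjacent labels for $(v_2,v_3)$. A restriction at $v_2$ or $v_3$ rules out nine. The restrictions at $v_1$ rule out a pair when both labels of $\Gamma(t_2)\setminus\{t_3\}$ are forbidden at $v_1$. These two labels are non-adjacent, and they determine $(t_2,t_3)$.

One restriction at $v_1$ therefore rules out three pairs. Two restrictions rule out at most ten: they forbid either at most five labels, or, when their centers are adjacent, six labels spanning five edges. The same holds at $v_4$.

According as two, one or none of the middle vertices are restricted, at most $18+10$, $9+10+3$ or $10+10$ pairs are ruled out. Some pair remains. It extends to allowed labels with $\varphi(v_1)\ne t_3$ and $\varphi(v_4)\ne t_2$, and this labeling is injective by girth five.

*Step 4: the exceptional case.* The outer row of $S'$ is not single, since it would otherwise have been paired with that of $S$. It thus contains a plain arc $f\ne g$. The sides $S,S'$ form a block, which we label last. Each has at most one restriction, because the only neighbor of $g$ is $S'$. We arrange that $\varphi(S)\ne\varphi(f)$.

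Let $R$ be the path of plain arcs starting at $f$. If $R$ does not lead to $S$, choose an allowed label for $S'$ that is not the center at $S$, and then label $R$. One of the two neighbors of $\varphi(S')$ other than $\varphi(f)$ is allowed at $S$, and we assign it to $S$.

If $R$ leads to $S$, it is attached by a row edge at one end and a column edge at the other. It has an odd number of arcs, and at least three by (11). Choose $\varphi(f)$ and $\varphi(S)$ as distinct neighbors of $\varphi(S')$, and complete $R$ by (P2).

Finally, give $g$ the third neighbor of $\varphi(S')$. The element common to $\varphi(S)$ and $\varphi(g)$ belongs to neither $\varphi(f)$ nor $\varphi(S')$. The row of $g$ and the outer rows of $S$ and $S'$ contain four arcs in total, and each $M_k$ therefore uses at most two of them. The count of Step 2 applies to all other rows. □

### 5.3 Bounds on the gap

Given $x\in Q_K^1$, call an arc $(i,j)$ with $i\neq j$ *heavy* if $x_{ij}>1/2$ and $x_{ji}>0$. By (3), an opposite pair contains at most one heavy arc, and a half-integral point has none.

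**Lemma 5** *For every $x\in Q_K^1$,*

$$5\,\mathrm{OPT}\ge4wx-\sum_{(i,j)\text{ heavy}}m_{ij}(2x_{ij}-1).$$

*Proof* Apply Lemma 3 to the linear part of

$$\lambda(Y)=2wY-\sum_{(i,j)\text{ heavy}}m_{ij}(Y_{ij}-1).$$

We obtain $Y$ with $\lambda(Y)\ge\lambda(2x)$, and $\lambda(2x)$ is the claimed bound.

Let $F$ and $F_2$ be the sets of arcs with $Y=1$ and $Y=2$. Each arc of $F_2$ is alone in its row and column. Two arcs of $F_2$ cannot be opposite, by (3) and condition 2 of Lemma 3. Also, $|F|\le2(K-|F_2|)$.

Apply Lemma 4 to $F$. Each set $M_k\cup F_2$ has at most $K$ arcs. Its only conflicts are opposite pairs with $Y_{ij}=2$ and $Y_{ji}=1$. Let $\mu$ be the sum of $m_{ij}$ over these pairs. Each such pair occurs in exactly two of the five sets. Delete a less profitable arc of the pair at each occurrence. The five resulting solutions have total profit

$$5w(F_2)+2w(F)-2\mu=2wY+w(F_2)-2\mu\ge2wY-\mu,$$

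since $w(F_2)\ge\mu$.

By condition 2 of Lemma 3, $Y_{ij}=2$ and $Y_{ji}=1$ imply that $(i,j)$ is heavy, and every heavy arc has $Y_{ij}\ge1$. Hence $2wY-\mu\ge\lambda(Y)$. □

We can now state the main result.

**Theorem 1** *For every $A\subseteq N\times N$ and every positive integer $K$,*

$$\tfrac{28}{37}\,Q_K^1\subseteq P_K\qquad\text{and}\qquad\tfrac79\,Q_K^2\subseteq P_K.$$

*If $x\in Q_K^1$ has no heavy arc, in particular if it is half-integral, then $\frac45x\in P_K$. The constant $\frac45$ is best possible for every $K\ge2$.*

*Proof* Fix $w\ge0$ and $x\in Q_K^1$, and put

$$\alpha=\sum_{\{i,j\}}m_{ij}\min\{x_{ij},x_{ji}\},\qquad\beta=\sum_{\{i,j\}}m_{ij}|x_{ij}-x_{ji}|.$$

For a heavy arc, (3) gives $2x_{ij}-1\le x_{ij}-x_{ji}$. Lemma 1, Proposition 2 and Lemma 5 therefore yield

$$\begin{aligned}2\,\mathrm{OPT}&\ge2wx-2\alpha,\\ \rho\,\mathrm{OPT}&\ge wx+2\alpha+\beta,\\ 5\,\mathrm{OPT}&\ge4wx-\beta.\end{aligned}$$

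Their sum is $(7+\rho)\,\mathrm{OPT}\ge7wx$. Taking $\rho=9/4$ for $Q_K^1$ and $\rho=2$ for $Q_K^2$ gives the two inclusions.

Without heavy arcs, Lemma 5 alone gives $5\,\mathrm{OPT}\ge4wx$. Proposition 3 shows that this is tight. □

### 5.4 Approximation algorithms

**Theorem 2** *There are deterministic polynomial-time $7/9$-approximation algorithms for*

1. *finding a most profitable compatible subset of $A$ with at most $K$ arcs, and hence at most $K$ edge-disjoint 3-paths of maximum profit, with $K$ part of the input;*
2. *Max-3-DCC with non-negative weights.*

*Proof* For the first problem, compute an optimal $x\in Q_K^2$ by the ellipsoid method. The constructions in Lemmas 1 and 5 are polynomial. The proof of Lemma 2 shows that the 2-matching polytope stays integral under the cardinality bound. So a best 2-matching with at most $K$ edges, for the edge profits $(w_{ij}+w_{ji})/2$, can also be computed, and we take the better of an orientation and its reverse.

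Return the best solution found. Its profit satisfies the three inequalities in the proof of Theorem 1 in place of $\mathrm{OPT}$, with $\rho=2$. It is therefore at least $\frac79wx\ge\frac79\mathrm{OPT}$.

For Max-3-DCC on $n$ nodes, use enumeration if $n<10$. Otherwise, try every compatible set $B$ of five non-loop arcs. Run the first algorithm, with $K=n$, on the other non-loop arcs compatible with $B$, and let $M$ be the union of $B$ and its output. Let $W$ be the weight of an optimal cover. When $B$ consists of the five heaviest arcs of that cover,

$$w(M)\ge w(B)+\frac79\bigl(W-w(B)\bigr)\ge\Bigl(\frac79+\frac{10}{9n}\Bigr)W.$$

The set $M$ consists of cycles of length at least three and of paths, where isolated nodes count as paths. If there are no paths, $M$ is a cover. If the paths contain at least three nodes, join them into one cycle. Otherwise, first delete the lightest of the at least $n-2$ arcs on cycles, and then join the paths. The resulting cover has weight at least

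$$\frac{n-3}{n-2}\Bigl(\frac79+\frac{10}{9n}\Bigr)W,$$

which is at least $\frac79W$ for $n\ge10$. □

## 6 Conclusion

Inequalities (5) were introduced to complete the description for two paths, but their effect does not fade as $K$ grows. For at most $K$ paths, they lower the gap from exactly $3/2$ to at most $37/28$. The blossom inequalities, of which they are the smallest case, lower it to at most $9/7$.

We have not determined the exact gaps of $Q_K^1$ and $Q_K^2$ for general $K$. Both are at least $5/4$, and any point with a larger ratio must contain a heavy arc. We conjecture that both equal $5/4$ for every $K\ge2$.
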